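# The Minimax Recovery Complexity of Test-Time Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Test-time adaptation (TTA) updates a deployed model with gradients of an unsupervised proxy loss. Zhou et al. (2026) measure its difficulty by the $(\epsilon,\delta)$-recovery complexity, the time after a shift until the excess risk is at most $\epsilon$ with probability $1-\delta$. Their bounds agree up to a logarithm only when $\delta$ and the curvatures are treated as constants and the proxy misalignment $\zeta$ is $\mathcal O(\epsilon\delta)$. They state that recovery is impossible for larger $\zeta$. We prove that recovery is possible for every $\zeta$, and we determine its cost. For every alignment strength $\alpha\le1$ and all small $\epsilon$, the minimax recovery complexity is, up to universal constants,

$$
\frac{C_\phi\sigma^2}{B}\left(\frac{\min\{1/\alpha,\,L/\mu\}}{\mu\epsilon}+\frac{\zeta}{\alpha\mu^2\epsilon^2}\right)\log\frac1\delta .
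$$

Here $B$ is the batch size, $C_\phi$ the mixing factor, $\sigma^2$ the gradient variance, and $\mu,L$ the curvature bounds. The formula also holds for $\alpha>1$ when $\zeta>0$. It applies to $\phi$-mixing streams without assuming conditionally unbiased gradients. We also determine, up to universal constants, the smallest achievable fraction of unreliable rounds on a drifting stream.

## 1 Introduction

A deployed model usually has to respond to distribution shift without labels. TTA methods such as Tent (Wang et al., 2021) do so by descending a proxy loss on the incoming data. The proxy only approximates the task, and consecutive test samples are correlated. A theory of TTA should say how much time each of these defects costs.

Zhou et al. (2026) gave a framework for this question. Their main results (Theorems 3.3 and 3.9 there) bound the recovery complexity from below and above. The table lists their bounds in units of $C_\phi\sigma^2/B$, with the parameter dependence obtained in their proofs.

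| | Bound | Conditions |
|---|---|---|
| Their lower bound | $\frac{1}{\alpha(\alpha\epsilon+\zeta)}$ | proxy curvature $\alpha$, task curvature $1$ |
| Their upper bound | $\frac{L}{\alpha^2\mu^2\epsilon\delta}\times$ a logarithm | $\zeta\le\alpha\mu\epsilon\delta/2$, $BG^2\le C_\phi\sigma^2$, conditionally unbiased gradients |
| **Both bounds here** | $\Big(\frac{\min\{1/\alpha,L/\mu\}}{\mu\epsilon}+\frac{\zeta}{\alpha\mu^2\epsilon^2}\Big)\log\frac1\delta$ | any $\zeta$, $\alpha\le1$, small $\epsilon$, mixing stream |

For a fixed imperfect proxy and $\epsilon\to0$, their lower bound stays bounded and their upper bound does not apply. Their learnability theorem, in turn, takes recovery on the drifting stream as a hypothesis. We close both gaps. Our contributions are the following.

1. We prove a lower bound that grows as $\zeta/\epsilon^2$ and as $\log(1/\delta)$, on an explicit mixing stream (Theorem 3.2).
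2. We prove a matching, dimension-free upper bound with no feasibility condition and no dependence on the size of the shift (Theorem 3.6).
3. We show that the cost of weak alignment is at most linear in $1/\alpha$. The quadratic law belongs to the range $\alpha>1$ (Proposition 3.10).
4. We derive learnability on the original drifting stream, for an algorithm that is not told when shifts occur, and we prove a matching lower bound (Theorems 4.2 and 4.4).

The upper bounds rest on two lemmas. The first compares task risk with proxy risk along the gradient flow of the proxy. The second gives an exponential tail, averaged over time, for the proxy risk of the deployed iterates themselves.

## 2 Test-Time Adaptation Formulation

We recall the model of Zhou et al. (2026) and point out where our assumptions differ. Throughout, $C$ and the constants in $\asymp$ are universal.

### 2.1 Test-Time Adaptation Problem

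Parameters lie in the Euclidean ball $\mathcal N=\{\theta:\|\theta-\theta_1\|\le r\}$, and $\Pi$ is the projection onto it. In round $t$, the algorithm deploys $\theta_t\in\mathcal N$. It then observes the average of $\nabla\psi(\theta_t;x)$ over a batch of $B$ samples, each with law $\mathcal P_t$. It sees no labels and no task losses. The expected proxy and task losses under $\mathcal P_t$ are $\psi_t$ and $\ell_t$.

**Assumption 2.1 ($(\alpha,\zeta)$-Alignment).** For some $\alpha>0$ and $\zeta\ge0$, we have $\langle\nabla\psi_t,\nabla\ell_t\rangle\ge\alpha\|\nabla\ell_t\|^2-\zeta$ on $\mathcal N$.

**Assumption 2.2 (Regularity).** On $\mathcal N$, both $\ell_t$ and $\psi_t$ are $L$-smooth. The task loss satisfies the Polyak–Łojasiewicz (PL) inequality $\|\nabla\ell_t\|^2\ge2\mu(\ell_t-\min_{\mathcal N}\ell_t)$. The proxy $\psi_t$ is $\mu$-strongly convex with an interior minimizer $\theta_t^\star$. For each fixed $\theta$, the sample gradient $\nabla\psi(\theta;x)$ has mean $\nabla\psi_t(\theta)$, variance at most $\sigma^2$ and norm at most $G$, and it is $L_{\nabla\psi}$-Lipschitz in $x$.

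We write $\kappa=L/\mu$.

### 2.2 Formalization of Test Stream

The laws $\mathcal P_t$ are deterministic. We measure drift by the Wasserstein distances $d_t=W_1(\mathcal P_{t,X},\mathcal P_{t+1,X})$ between input marginals. These are at most the joint distances used by Zhou et al.

**Assumption 2.3 ($\phi$-Mixing).** The batches are consecutive pieces of one sequence of samples, which is independent of the algorithm's random seed. Its $\phi$-mixing coefficients satisfy $\phi(i)\le\varrho^i$ for some $\varrho\in[0,1)$. That is, conditioning on the first $n$ samples almost surely changes the law of the samples from index $n+i$ onward by at most $\varrho^i$ in total variation.

The mixing factor $C_\phi=1+4\sqrt\varrho/(1-\sqrt\varrho)$ satisfies

$$
(1-\varrho)^{-1}\le C_\phi\le8(1-\varrho)^{-1}. \tag{1}
$$

At a fixed $\theta$, the mean of $n$ consecutive sample gradients has variance at most $C_\phi\sigma^2/n$. This is Proposition 2.9 of Zhou et al. It follows by summing the bound $2\sigma^2\sqrt{\phi(i)}$ on covariances at lag $i$ (Bradley, 1986), and it needs no stationarity.

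*Remark 2.4.* Zhou et al. additionally treat each batch gradient as unbiased given the past. Mixing does not imply this, and we do not assume it. Remark 3.8 covers their noise model as well.

### 2.3 Formalization of Competitive Target

As in their paper, the excess risk is measured against the proxy optimum: $\mathcal E_t=\ell_t(\theta_t)-\ell_t(\theta_t^\star)$. Our rates depend on the losses through one number, the precision to which the proxy gradient must be resolved.

**Definition 2.5 (Resolution).** For a target $\epsilon>0$, define $\gamma>0$ and $n_\star$ by

$$
\frac1{\gamma^2}=\frac{\min\{1/\alpha,\kappa\}}{\mu\epsilon}+\frac{\zeta}{\alpha\mu^2\epsilon^2},
\qquad n_\star=\frac{C_\phi\sigma^2}{B\gamma^2}. \tag{2}
$$

Zhou et al. assume that the unprojected stochastic iterates never leave $\mathcal N$. We project the iterates, and replace that assumption by a condition on the proxy alone.

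**Assumption 2.6 (Confinement).** The flow $\dot\theta=-\nabla\psi_t(\theta)$ stays in $\mathcal N$ when started at a point of $\mathcal N$ within distance $\gamma/\mu$ of $\theta_t^\star$.

*Remark 2.7.* The flow decreases the distance to the interior point $\theta_t^\star$. Hence every fixed post-shift distribution satisfies this assumption for all small $\epsilon$. The assumption always holds in dimension one. Without it, Theorems 3.6 and 4.2 remain true with $\kappa$ in place of $\min\{1/\alpha,\kappa\}$ in (2).

## 3 $(\epsilon,\delta)$-Recovery Complexity

In this section a single shift occurs at $t=1$, and $\mathcal P_t$ is constant afterwards.

**Definition 3.1 (Recovery Complexity; Zhou et al., 2026).** The recovery complexity of an algorithm is

$$
\tau(\epsilon,\delta)=\inf\Big\{t:\ \sup_{u\ge t}\mathbb P(\mathcal E_u>\epsilon)\le\delta\Big\}.
$$

We write $\tau^\star(\epsilon,\delta)$ for its minimax value over all instances, of any dimension and radius, that satisfy the assumptions of Section 2. The algorithm knows $\mathcal N$ and the constants in those assumptions.

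### 3.1 Problem-Level Minimax Lower Bound

**Theorem 3.2 (Minimax Lower Bound).** Let $\kappa\ge2$, $G\ge2\sigma$ and $\gamma\le\sigma/24$. Suppose that $\alpha\le1$ or $\zeta\ge10\alpha\mu\epsilon$. Then, for every $\delta\in(0,1/4]$,

$$
\tau^\star(\epsilon,\delta)\ \ge\ \frac{n_\star}{5184}\log\frac1\delta .
$$

This holds in dimension one, and even for algorithms that see every unlabeled input.

*Remark 3.3 (The Cost of Misalignment).* The hard instance of Zhou et al. has proxy curvature $\alpha$ and task curvature $1$. For $\alpha\le1/2$, this corresponds to $\mu=\alpha$ and $L=1$. At those values, our bound exceeds theirs by a factor of order $(1+\zeta/(\alpha\epsilon))^2\log(1/\delta)$. Misalignment allows the task loss to have a slope of order $\sqrt{\zeta/\alpha}$ at the proxy optimum. The learner cannot see the sign of this slope, so it must locate the optimum to within order $\epsilon\sqrt{\alpha/\zeta}$.

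*Remark 3.4 (The Neighborhood).* For $1/\kappa\le\alpha\le1$, our hard losses are aligned on the whole line. The bound then holds for every radius $r\in(3\gamma/\mu,\,(G-\sigma)/(2\mu)]$. For other $\alpha$ we use a neighborhood slightly larger than the interval between the two candidate optima, as Zhou et al. do.

### 3.2 Algorithm-Level Upper Bound

If $\gamma>2G$, every point of $\mathcal N$ has excess risk at most $\epsilon$ (Lemma B.1). We therefore assume $\gamma\le2G$. The algorithm is the proxy-gradient baseline, with projection and with pauses that let the stream mix.

**Definition 3.5 (Blocked TTA Baseline).** Set

$$
s=\frac\gamma4,\qquad J=\Big\lceil\log_2\frac{68}\delta\Big\rceil,\qquad m=\Big\lceil\frac{C_\phi}B\log\frac{32G}s\Big\rceil,\qquad\bar\kappa=\min\Big\{\kappa,\frac Gs\Big\},
$$

$$
v^2=\frac{C_\phi\sigma^2}{mB}+\frac{Gs}8,\qquad \eta(z)=\frac{z^2}{80J\,(v^2+\bar\kappa Gz)} .
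$$

Start from $\vartheta_1=\theta_1$. In block $k$, deploy $\vartheta_k$ for $2m$ rounds, and let $g_k$ be the mean of the last $m$ observed gradients. Then set $\vartheta_{k+1}=\Pi(\vartheta_k-\eta_kg_k/\mu)$. We use two schedules.

- The *constant schedule* takes $\eta_k=\eta(s)$.
- The *recovery schedule* takes $s_1=G$, $\eta_k=\eta(s_k)$ and $s_{k+1}=\max\{s,(1-\eta_k/32)s_k\}$. It stops after $\lceil1/\eta(s)\rceil$ blocks with $s_k=s$. It picks one of these blocks uniformly at random and deploys its parameter from then on.

Put $n_0=m\bar\kappa G/\gamma$. This is of lower order than $n_\star$ as $\epsilon\to0$. Explicitly, $n_0\le n_\star$ whenever

$$
\kappa G\gamma\Big(\frac B{C_\phi}+\log\frac{128G}\gamma\Big)\le\sigma^2 . \tag{3}
$$

Condition (3) involves neither $\delta$ nor the dimension.

**Theorem 3.6 (Matching Upper Bound).** Under the assumptions of Section 2, for all $\alpha>0$, $\zeta\ge0$ and $\delta\in(0,1/2)$, the recovery schedule satisfies

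$$
\tau(\epsilon,\delta)\le C(n_\star+n_0)\log\frac1\delta .
$$

Consequently, under (3) and the conditions of Theorem 3.2,

$$
\tau^\star(\epsilon,\delta)\ \asymp\ \frac{C_\phi\sigma^2}{B}\left(\frac{\min\{1/\alpha,\kappa\}}{\mu\epsilon}+\frac{\zeta}{\alpha\mu^2\epsilon^2}\right)\log\frac1\delta .
$$

*Remark 3.7 (No Feasibility Condition).* Remark 3.10 of Zhou et al. asserts that recovery cannot be guaranteed once $\zeta>\alpha\mu\epsilon\delta/2$. Theorem 3.6 disproves this, with or without Assumption 2.6. Misalignment can leave a gap to the *task* optimum, but the competitive target already includes that gap. Its effect on recovery is to change the rate from $1/\epsilon$ to $1/\epsilon^2$.

*Remark 3.8 (Comparison in the Earlier Noise Model).* Suppose that batch gradients are conditionally unbiased with conditional variance at most $C_\phi\sigma^2/B$, and that $BG^2\le C_\phi\sigma^2$. Blocks of one round then suffice, and $\tau\le Cn_\star\log(1/\delta)$ holds without (3); see Appendix B. If also $\alpha\le1$ and $\zeta\le\alpha\mu\epsilon\delta/2$, this reads

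$$
\tau\le C\,\frac{C_\phi\sigma^2}{B\alpha\mu\epsilon}\log\frac1\delta .
$$

The earlier upper bound is larger by a factor of order at least $\kappa/(\alpha\delta)$.

*Remark 3.9 (Linear Dependence on $\alpha$).* At fixed curvatures and $\zeta=0$, the complexity is proportional to $1/\alpha$ on $[1/\kappa,1]$, and it stops growing below $1/\kappa$. The second factor $1/\alpha$ in the earlier lower bound is the inverse curvature of its proxy. A quadratic law does hold for strongly aligned proxies, as the next result shows.

**Proposition 3.10 (Strong Alignment).** Let $1<\alpha\le\kappa/2$, $\zeta\le\alpha\mu\epsilon/2$, $G\ge2\sigma$ and $\delta\le1/4$. Put $S=\lceil\log_2\kappa\rceil$. Consider the instances in which $\mathcal N$ contains the ball of radius $\alpha\sqrt{\epsilon/\mu}$ around the proxy optimum. For all $\epsilon$ below a threshold independent of $\zeta$ and $\delta$, their minimax recovery complexity lies between

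$$
\frac1C\,\frac{C_\phi\sigma^2}{B\alpha^2\mu\epsilon}\log\frac1\delta
\qquad\text{and}\qquad
CS^3\,\frac{C_\phi\sigma^2}{B\alpha^2\mu\epsilon}\log\frac S\delta .
$$

## 4 Learnability of Test-Time Adaptation

We now let $\mathcal P_t$ change in every round. The algorithm is told nothing about the times or sizes of the shifts.

**Definition 4.1 (Violation Rate).** The violation rate of an algorithm is $\rho=\frac1T\sum_{t=1}^T\mathbb P(\mathcal E_t>\epsilon)$. Following Zhou et al. (2026), a problem is $(\epsilon,\rho)$-learnable if some algorithm has violation rate at most $\rho$.

### 4.1 From Recovery Complexity to Learnability

Define the effective number of shifts by

$$
K_T=\log\frac{4G}\gamma+\sum_{t<T}\log\Big(1+\frac{L_{\nabla\psi}\,d_t}\gamma\Big).
$$

**Theorem 4.2 (Learnability on the Original Stream).** Under the assumptions of Section 2, for every $\delta\in(0,1/2)$, the constant schedule satisfies

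$$
\rho\le\delta+C\,\frac{K_T\,(n_\star+n_0)\log(1/\delta)}T .
$$

*Remark 4.3 (No Quantization Is Needed).* Theorem 4.3 of Zhou et al. has a similar form. It assumes that iterates computed on the true stream recover on each segment of a quantized stream. It also requires $\epsilon$ to exceed a multiple of the largest one-step shift. Theorem 4.2 needs neither condition, and it charges an abrupt shift only the logarithm of its size.

### 4.2 The Minimax Violation Rate

Let $\rho^\star$ be the minimax violation rate over instances that satisfy the assumptions of Section 2 and have $\sum_{t<T}d_t\le V$. This budget constrains only the inputs. Put

$$
\nu=\frac{L_{\nabla\psi}V}\gamma,\qquad q=\frac{n_\star\nu}T=\frac{C_\phi\sigma^2L_{\nabla\psi}}{B\gamma^3}\cdot\frac VT .
$$

**Theorem 4.4 (Minimax Learnability).** Assume (3) and the conditions of Theorem 3.2. If $\nu\ge\max\{24,\log(4G/\gamma)\}$ and $q\le1/4$, then

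$$
\rho^\star\asymp q\log\frac1q .
$$

*Remark 4.5 (The Sustainable Accuracy).* With the remaining parameters fixed, $q\to0$ exactly when

$$
\epsilon\gg(V/T)^{2/3}+\sqrt\zeta\,(V/T)^{1/3}.
$$

Any fixed misalignment therefore halves the exponent of the accuracy that can be maintained under drift. In the lower bound, the factor $\log(1/q)$ comes from not knowing when shifts occur.

## 5 Related Work

### 5.1 Test-Time Adaptation

The model, both performance measures, and the use of two-point testing for recovery are due to Zhou et al. (2026). We know of no later improvement of their bounds; see Niu et al. (2026) for a recent survey. Sun et al. (2020) used gradient correlation to justify test-time training. Zhang et al. (2024) bound dynamic regret for non-stationary TTA.

### 5.2 Stochastic Optimization and Tracking

High-probability rates for averaged strongly convex SGD appear in Harvey et al. (2019). Removing the initialization logarithm by decreasing the step size is standard (Ghadimi and Lan, 2013). Cutler et al. (2023) track drifting objectives with unbiased gradients, and use averaged iterates to control function values.

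Discarding dependent samples is also standard (see Nagaraj et al., 2020). For Markovian noise, Beznosikov et al. (2023) and Sarkar et al. (2026) obtain rates linear in the mixing time, up to logarithms. The latter also use a sticky chain for lower bounds, as we do. These works evaluate the objective whose gradients are observed, so misalignment does not enter.

Our proofs borrow several further ideas. Lemma B.1 uses Łojasiewicz's classical bound on the length of a gradient trajectory. Distances to sublevel sets appear in last-iterate analyses by Liu and Lu (2021) and Beretta et al. (2026). The passage from a level-by-level drift inequality to a geometric tail follows an idea of Bertsimas et al. (2001). Proposition 3.10 uses the recursive regularization of Allen-Zhu (2018) and Foster et al. (2019). Error rates of the form $q\log(1/q)$ are known in filtering (Khasminskii and Zeitouni, 1996), and our window argument adapts a change of measure from quickest detection (Lai, 1998).

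## 6 Conclusion

We determined the minimax recovery complexity and the minimax violation rate of TTA up to universal constants. Both are governed by the resolution $\gamma$, and both are attained by projected proxy-gradient descent on blocks.

**Future work and limitations.** The bounds match under the small-$\epsilon$ condition (3), and we do not claim that the lower-order term $n_0$ is optimal. The case $\alpha>1$, $\zeta<10\alpha\mu\epsilon$ is covered only in part, by Proposition 3.10. The algorithms need the problem constants. We report no experiments.

## Appendix A. Proof of Theorem 3.2

**Constructing the instances.** Let $\theta_1=0\in\mathbb R$, and set

$$
\lambda=2\mu,\quad a=\mu\max\{1,\min\{1/\alpha,\kappa\}\},\quad b=\sqrt{\frac\zeta{5\alpha}},\quad\Delta=\min\Big\{\frac\epsilon b,\,2\sqrt{\frac\epsilon a}\Big\},\quad p=\frac{\lambda\Delta}\sigma ,
$$

with $\epsilon/0=\infty$. Both $\lambda$ and $a$ lie in $[\mu,L]$.

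Let $T_1,T_2$ be the two summands of $\gamma^{-2}$ in (2). Then $(\lambda\Delta)^{-2}=\max\{T_1/16,T_2/20\}$. For $\alpha\le1$ this is direct substitution. For $\alpha>1$ we have $T_2\ge10/(\mu\epsilon)$, and both sides equal $T_2/20$. Hence $\lambda\Delta\le6\gamma$ and $p\le1/4$.

For $y\in\{-1,0,1\}$, let $\mathcal P^y$ have the constant label $y$ and the input $x=\pm\sigma/L_{\nabla\psi}$ with probabilities $(1\pm yp)/2$. Define

$$
\psi(\theta;x)=\tfrac\lambda2\theta^2-L_{\nabla\psi}x\theta,\qquad
\ell(\theta;x,y)=\tfrac a2(\theta-y\Delta)^2-by\theta .
$$

The pre-shift law is $\mathcal P^0$, under which $\theta_1$ minimizes both losses. The post-shift law is $\mathcal P^{1}$ or $\mathcal P^{-1}$, so the inputs move by at most $6\gamma/L_{\nabla\psi}$ in $W_1$.

Under $\mathcal P^y$ with $y=\pm1$, put $u=\Delta-y\theta$. The expected proxy and task gradients are $-y\lambda u$ and $-y(au+b)$. The proxy optimum is $y\Delta$, and the excess risk is $au^2/2+bu$. By the choice of $\Delta$,

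$$
y\theta\le0\quad\Longrightarrow\quad\mathcal E\ge a\Delta^2/2+b\Delta>\epsilon . \tag{4}
$$

**Checking the assumptions.** Alignment requires $Q(u)\le\zeta$, where

$$
Q(u)=\alpha(au+b)^2-\lambda u(au+b)=\alpha b^2+(2\alpha a-\lambda)bu+(\alpha a-\lambda)au^2 .
$$

First consider $|\theta|\le\Delta$, so that $0\le u\le2\Delta$.

- If $\alpha\le1$, then $2\alpha a\le\lambda$, and so $Q(u)\le\zeta/5$.
- If $\alpha>1$, then $a=\mu$ and $b^2\ge2\mu\epsilon$. Hence $au\le2\mu\epsilon/b\le b$, and $Q(u)\le4\alpha b^2=4\zeta/5$.

If $\zeta>0$, continuity gives alignment on $[-r,r]$ for some $r\in(\Delta,2\Delta]$. If $\zeta=0$ or $1/\kappa\le\alpha\le1$, the linear term of $Q$ vanishes and the quadratic term is nonpositive. Alignment then holds on all of $\mathbb R$, and we may take $r=2\Delta$.

The sample proxy gradient has variance at most $\sigma^2$ and norm at most $\lambda r+\sigma\le12\gamma+\sigma\le G$. The rest of Assumption 2.2 is immediate, and Assumption 2.6 holds in dimension one.

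**The mixing stream.** The first sample is a fresh draw from $\mathcal P^y$. Each later sample, independently, repeats its predecessor with probability $\varrho$ and is otherwise a fresh draw. The event that some index in $n+1,\dots,n+i$ is fresh has probability $1-\varrho^i$. This event is independent of the first $n$ samples, and on it so are all samples from index $n+i$ onward. Thus $\phi(i)\le\varrho^i$.

The two input laws have Kullback–Leibler divergence $p\log\frac{1+p}{1-p}\le3p^2$. Revealing which indices are fresh can only increase the divergence between the two streams. By (1), the inputs of $n$ batches therefore have divergence

$$
\mathrm{KL}_n\le3p^2\big(1+(1-\varrho)nB\big)\le\frac{108\gamma^2}{\sigma^2}\Big(1+\frac{8nB}{C_\phi}\Big)\le\frac3{16}+\frac{864\,n}{n_\star}. \tag{5}
$$

**The testing bound.** Suppose an algorithm recovers by time $\tau$ on both instances. By (4), the event $\{\theta_\tau>0\}$ has probability at least $1-\delta$ under $\mathcal P^1$ and at most $\delta$ under $\mathcal P^{-1}$. For $\delta\le1/4$, data processing gives

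$$
\mathrm{KL}_{\tau-1}\ge(1-2\delta)\log\frac{1-\delta}\delta\ge\frac13\log\frac1\delta .
$$

Since $3/16\le\frac16\log(1/\delta)$, inequality (5) yields $\tau\ge n_\star\log(1/\delta)/5184$. ∎

## Appendix B. Proof of Theorem 3.6

**Key Lemmas.** Write $h_t(\theta)=\sqrt{2\mu(\psi_t(\theta)-\psi_t(\theta_t^\star))}$. Strong convexity and smoothness give

$$
\mu\|\theta-\theta_t^\star\|\le h_t(\theta)\le\|\nabla\psi_t(\theta)\|\le\min\{\kappa h_t(\theta),G\}. \tag{6}
$$

Lemma B.1 reduces recovery to making $h_t$ small. Lemmas B.2 and B.3 control $h_t$ along the iterates, and Lemma B.4 verifies the noise conditions. We allow drift throughout, so that the lemmas also serve for Theorem 4.2.

**Lemma B.1 (From Proxy Risk to Task Risk).** If $h_t(\theta)\le2\gamma/3$, then $\ell_t(\theta)-\ell_t(\theta_t^\star)\le\epsilon$.

*Proof.* Drop the index $t$. Alignment gives $\alpha\|\nabla\ell\|^2\le\|\nabla\psi\|\|\nabla\ell\|+\zeta$, and hence

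$$
\|\nabla\ell\|\le\|\nabla\psi\|/\alpha+\sqrt{\zeta/\alpha}. \tag{7}
$$

In particular $\|\nabla\ell(\theta^\star)\|\le\sqrt{\zeta/\alpha}$. Smoothness and (6) then give

$$
\ell(\theta)-\ell(\theta^\star)\le\sqrt{\zeta/\alpha}\,\frac{h(\theta)}\mu+\kappa\,\frac{h(\theta)^2}{2\mu}.
$$

This bound does not use Assumption 2.6.

Next run the gradient flow of $\psi$ from $\theta$. By (6) and Assumption 2.6 it stays in $\mathcal N$, and it converges to $\theta^\star$. Along the flow, $\int_0^\infty\|\nabla\psi\|^2=h(\theta)^2/(2\mu)$. Also $-\dot h=\mu\|\nabla\psi\|^2/h\ge\mu\|\nabla\psi\|$, so $\int_0^\infty\|\nabla\psi\|\le h(\theta)/\mu$. By (7),

$$
\ell(\theta)-\ell(\theta^\star)=\int_0^\infty\langle\nabla\ell,\nabla\psi\rangle\le\sqrt{\zeta/\alpha}\,\frac{h(\theta)}\mu+\frac1\alpha\,\frac{h(\theta)^2}{2\mu}.
$$

By (2), the smaller of the two bounds is at most $\epsilon\big(h/\gamma+h^2/(2\gamma^2)\big)\le8\epsilon/9$. ∎

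From here on we normalize $\mu=1$ by dividing $\psi$ by $\mu$. This divides $h_t,G,\sigma,L_{\nabla\psi},\gamma,v,s$ and $s_k$ by $\mu$. It changes neither $\eta_k$ nor the iterates.

Call $f$ *admissible* if it is $1$-strongly convex and $\kappa$-smooth on $\mathcal N$, has an interior minimizer $\theta_f$, and satisfies $\|\nabla f\|\le G$. Put $h_f=\sqrt{2(f-f(\theta_f))}$, so that (6) applies. Let $D_f(\theta,c)$ be the distance from $\theta$ to the convex set $\{h_f\le c\}\subseteq\mathcal N$.

**Lemma B.2 (Geometry of Sublevel Sets).** Let $f,f'$ be admissible and let $\theta\in\mathcal N$.

- (a) We have $\|\nabla f\|\le\bar\kappa\max\{h_f,s\}$, and $\max\{h_f,s\}$ is $\bar\kappa$-Lipschitz.
- (b) For $c\ge0$, we have $D_f(\theta,c)\le2(h_f(\theta)-c)_+$.
- (c) For $c\ge s$ and $z\ge0$, we have $D_f(\theta,c+\bar\kappa z)\le(D_f(\theta,c)-z)_+$.
- (d) If $\|\nabla f'-\nabla f\|\le w$ on $\mathcal N$, then $h_{f'}\le h_f+2w$.

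*Proof.* Part (a) follows from (6) and from $\nabla h_f=\nabla f/h_f$ where $h_f>0$.

For (b), let $h=h_f(\theta)>c$. By convexity, $\theta_f+(c/h)^2(\theta-\theta_f)$ lies in $\{h_f\le c\}$. Its distance from $\theta$ is at most $(1-c^2/h^2)h\le2(h-c)$.

For (c), start at the projection of $\theta$ onto $\{h_f\le c\}$. Move a distance $\min\{z,D_f(\theta,c)\}$ toward $\theta$, and apply (a).

For (d), the function $f'-f$ is $w$-Lipschitz, so $f'(\theta)-f'(\theta_{f'})\le f(\theta)-f(\theta_{f'})+w\|\theta-\theta_{f'}\|$. Hence $h_{f'}^2\le h_f^2+2wh_{f'}$, which implies the claim. ∎

**Lemma B.3 (Exponential Tail for Deployed Iterates).** Let $f_1,f_2,\dots$ be deterministic admissible functions with $\|\nabla f_{k+1}-\nabla f_k\|\le w_k$. Let $\vartheta_k\in\mathcal N$ be adapted to a filtration with conditional expectations $\mathbb E_k$, and suppose that

$$
\vartheta_{k+1}=\Pi\big(\vartheta_k-\eta_k(\nabla f_k(\vartheta_k)+\xi_k+\beta_k)\big),
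$$

$$
\|\beta_k\|\le w_k,\qquad\|\xi_k\|\le2G,\qquad\|\mathbb E_k\xi_k\|\le s/8,\qquad\mathbb E_k\|\xi_k\|^2\le v^2. \tag{8}
$$

Let $s_k\ge s$ and $\eta_k>0$ be deterministic, with

$$
s_1\ge G,\qquad s_{k+1}\ge(1-\eta_k/32)s_k+3w_k,\qquad\eta_k\le\eta(\min\{s_k,G\}).
$$

Then, for every $K$,

$$
\sum_{k=1}^K\frac{\eta_k}{s_k}\,\mathbb P\big(h_{f_k}(\vartheta_k)>2s_k\big)\le2^{1-J}\sum_{k=1}^K\frac{\eta_k}{s_k}.
$$

*Proof.* The step-size condition implies

$$
\eta_kv^2\le\frac{s_k^2}{80J},\qquad\eta_k\bar\kappa G\le\frac{s_k}{80J},\qquad\eta_k\le\eta_k\bar\kappa\le\frac1{80J}. \tag{9}
$$

For $0\le j\le2J$, put $c_j=1+j/(2J)$ and $A_{k,j}=\{h_{f_k}(\vartheta_k)>c_js_k\}$. Fix $1\le j\le2J-1$, and let $D_k=D_{f_k}(\vartheta_k,c_js_k)$. We claim that

$$
\mathbb E_kD_{k+1}^2\le(1-\eta_k)D_k^2+\frac{\eta_ks_k^2}{4J}\Big(\frac12\mathbf 1_{A_{k,j-1}}-\mathbf 1_{A_{k,j+1}}\Big). \tag{10}
$$

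To prove it, write $f=f_k$, $\eta=\eta_k$, $c=c_js_k$ and $c^-=(1-\eta/32)c$. Then $c-c^-\le\eta s_k/16$. By (9),

$$
c^-\ge c_{j-1}s_k+s_k/(4J)\ge s. \tag{11}
$$

*Step 1: removing the drift.* Let $\tilde\vartheta=\Pi(\vartheta_k-\eta(\nabla f(\vartheta_k)+\xi_k))$. Then $\|\vartheta_{k+1}-\tilde\vartheta\|\le\eta w_k\le w_k/\bar\kappa$. Since $c_js_{k+1}\ge c^-+3w_k$, parts (d) and (c) of Lemma B.2 give

$$
D_{k+1}\le D_f(\vartheta_{k+1},c^-+w_k)\le\big(D_f(\vartheta_{k+1},c^-)-w_k/\bar\kappa\big)_+\le D_f(\tilde\vartheta,c^-).
$$

*Step 2: an iterate cannot skip a level.* Suppose $A_{k,j-1}$ fails. We have $\|\tilde\vartheta-\vartheta_k\|\le3\eta G$. Lemma B.2(a), (9) and (11) give

$$
h_f(\tilde\vartheta)\le c_{j-1}s_k+3s_k/(80J)\le c^- .
$$

Thus $D_{k+1}=D_k=0$, and both sides of (10) vanish.

*Step 3: descent.* Suppose $A_{k,j-1}$ holds, and put $u=(h_f(\vartheta_k)-c)_+$. Let $\pi$ be the projection of $\vartheta_k$ onto $\{h_f\le c\}$. Write the projection of $\pi$ onto $\{h_f\le c^-\}$ as $\pi+\eta e_k$. Lemma B.2(b) gives $D_k\le2u$ and $\|e_k\|\le s_k/8$. By strong convexity,

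$$
\langle\nabla f(\vartheta_k),\vartheta_k-\pi\rangle\ge f(\vartheta_k)-f(\pi)+\tfrac12D_k^2\ge s_ku+\tfrac12D_k^2 .
$$

Step 1 and the nonexpansiveness of $\Pi$ give $D_{k+1}\le\|\vartheta_k-\pi-\eta(\nabla f(\vartheta_k)+\xi_k+e_k)\|$. Expand the square and use $\|\mathbb E_k\xi_k+e_k\|\le s_k/4$ and $D_k\le2u$. This yields

$$
\mathbb E_kD_{k+1}^2\le(1-\eta)D_k^2-\eta s_ku+3\eta^2\Big(\|\nabla f(\vartheta_k)\|^2+v^2+\frac{s_k^2}{64}\Big).
$$

By Lemma B.2(a), $\|\nabla f(\vartheta_k)\|^2\le\bar\kappa G(2s_k+u)$. By (9), the last term is therefore at most $\eta s_k^2/(8J)+\eta s_ku/2$. Finally, $u\ge s_k/(2J)$ on $A_{k,j+1}$. This proves (10).

*Step 4: summing over time and levels.* Since $(1-\eta_k/32)^3\ge1-\eta_k$, we have $s_{k+1}^3\ge(1-\eta_k)s_k^3$. Put

$$
\omega_k=\frac{\eta_k}{(1-\eta_k)s_k},\qquad N_j=\sum_{k\le K}\omega_k\,\mathbb P(A_{k,j}).
$$

Dividing (10) by $(1-\eta_k)s_k^3$ and taking expectations gives

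$$
\frac{\mathbb ED_{k+1}^2}{s_{k+1}^3}\le\frac{\mathbb ED_k^2}{s_k^3}+\frac{\omega_k}{4J}\Big(\frac12\mathbb P(A_{k,j-1})-\mathbb P(A_{k,j+1})\Big).
$$

We have $D_1=0$, because $h_{f_1}\le G\le s_1$. Summing over $k$ yields $N_{j+1}\le N_{j-1}/2$. Applying this for $j=1,3,\dots,2J-1$ gives $N_{2J}\le2^{-J}\sum_k\omega_k$. The lemma follows, since $\eta_k/s_k\le\omega_k\le2\eta_k/s_k$. ∎

**Lemma B.4 (Block Gradients).** Let $t_k$ be the first round of block $k$. The blocked baseline satisfies (8) and $\|\nabla f_{k+1}-\nabla f_k\|\le w_k$, with

$$
f_k=\psi_{t_k},\qquad w_k=L_{\nabla\psi}\sum_{t_k\le t<t_{k+1}}d_t .
$$

*Proof.* Coupling the inputs gives $\|\nabla\psi_{t+1}-\nabla\psi_t\|\le L_{\nabla\psi}d_t$. Hence $\|\nabla\psi_t-\nabla f_k\|\le w_k$ for $t_k\le t\le t_{k+1}$. Let $\bar g(\theta)$ be the mean of $\nabla\psi_t(\theta)$ over the last $m$ rounds of the block. Then $\beta_k=\bar g(\vartheta_k)-\nabla f_k(\vartheta_k)$ has norm at most $w_k$.

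Let $\xi(\theta)$ be the mean of the corresponding $mB$ sample gradients at $\theta$, minus $\bar g(\theta)$. For fixed $\theta$, it is centered, has norm at most $2G$, and has second moment at most $C_\phi\sigma^2/(mB)$. Set $\xi_k=\xi(\vartheta_k)$.

Condition on everything before block $k$, which fixes $\vartheta_k$. By Assumption 2.3 and (1), this changes the law of the $mB$ samples by at most

$$
\varphi:=\varrho^{mB}\le e^{-mB/C_\phi}\le s/(32G)
$$

in total variation. Therefore $\|\mathbb E_k\xi_k\|\le4G\varphi\le s/8$ and $\mathbb E_k\|\xi_k\|^2\le C_\phi\sigma^2/(mB)+4G^2\varphi\le v^2$. ∎

**Proof of Theorem 3.6.** Here $w_k=0$, and the recovery schedule meets the conditions of Lemma B.3. Let $K_0$ be the number of blocks with $s_k>s$, and let $K_1=\lceil1/\eta(s)\rceil$. Telescoping gives

$$
\sum_{k\le K_0}\frac{\eta_k}{s_k}\le32\sum_{k\le K_0}\Big(\frac1{(1-\eta_k/32)s_k}-\frac1{s_k}\Big)\le\frac{32}{(1-\eta_{K_0}/32)s_{K_0}}\le\frac{33}s .
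$$

The function $\eta(z)/z$ is increasing, so each term on the left is at least $\eta(s)/s$. Thus $K_0\le33/\eta(s)$.

Apply Lemma B.3 with $K=K_0+K_1$, and keep only the last $K_1$ terms on its left side. The selected parameter $\hat\theta$ satisfies

$$
\mathbb P\big(h(\hat\theta)>\gamma/2\big)\le2^{1-J}\Big(\frac{33}{K_1\eta(s)}+1\Big)\le68\cdot2^{-J}\le\delta. \tag{12}
$$

By Lemma B.1, with probability at least $1-\delta$ every round after the first $2m(K_0+K_1)\le70m/\eta(s)$ has excess risk at most $\epsilon$. The bound follows from

$$
\frac m{\eta(s)}=80J\Big(16n_\star+\frac{mG}{8s}+\frac{m\bar\kappa G}s\Big)\le C(n_\star+n_0)\log\frac1\delta. \tag{13}
$$

Combining it with (3) and Theorem 3.2 gives the minimax statement. ∎

In the noise model of Remark 3.8, a single batch satisfies (8) with $v^2=C_\phi\sigma^2/B$. The same proof gives $\tau\le CJ(n_\star+\bar\kappa G/\gamma)$. Moreover, $\bar\kappa G/\gamma\le4G^2/\gamma^2\le4n_\star$ when $BG^2\le C_\phi\sigma^2$. This proves that remark.

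## Appendix C. Proof of Proposition 3.10

We use the original units. Put $\gamma'=\alpha\sqrt{\mu\epsilon}$.

**Lower bound.** Use the construction of Appendix A with

$$
\lambda=2\alpha\mu,\qquad a=\mu,\qquad b=0,\qquad\Delta=2\sqrt{\epsilon/\mu},\qquad r=\Delta+\gamma'/\mu .
$$

Then $\lambda\in[\mu,L]$, $Q\le0$ everywhere, (4) holds, and $\lambda\Delta=4\gamma'$. For small $\epsilon$ we have $\gamma'\le\sigma/24$ and $\lambda r\le\sigma$. The rest of that proof applies with $\gamma'$ in place of $\gamma$.

**Upper bound.** Put $g=\gamma'/(5S)$, $\mu_i=2^i\mu$ and $F_0=\psi$. For $i=0,\dots,S$, run the recovery schedule on $F_i$ with resolution $g$ and failure probability $\delta/(S+1)$. Call its output $z_i$, and set

$$
F_{i+1}=F_i+\tfrac{\mu_i}2\|\cdot-z_i\|^2 .
$$

The function $F_i$ is $\mu_i$-strongly convex and $(L+\mu_i)$-smooth, and it has the same gradient noise as $\psi$. Strong convexity along a diameter gives $\mu r\le G$. Since $\mu_S\le2L$, the sample gradients of each $F_i$ have norm at most $5\kappa G$. Stage $i$ uses these constants.

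Let $y_i$ minimize $F_i$ on $\mathcal N$. The derivation of (12) uses only the objective being descended, and it is valid conditionally on the past. So if $y_i$ is interior, then $\|z_i-y_i\|\le g/\mu_i$ with conditional probability at least $1-\delta/(S+1)$. On this event,

$$
\|y_{i+1}-y_i\|\le\frac{\|\nabla F_{i+1}(y_i)\|}{\mu_{i+1}}=\frac{\mu_i\|y_i-z_i\|}{\mu_{i+1}}\le\frac g{2\mu_i}.
$$

As long as all stages succeed, we thus have $\|y_j-y_i\|<g/\mu_i$ for $j>i$. In particular $\|y_j-\theta^\star\|<g/\mu$, so $y_j$ is interior. By induction, all stages succeed with probability at least $1-\delta$. In that case $\|z_S-z_i\|\le3g/\mu_i$, and since $L\le\mu_S$,

$$
\|\nabla\psi(z_S)\|\le\|\nabla F_S(z_S)\|+\sum_{i<S}\mu_i\|z_S-z_i\|\le2g+3Sg\le\gamma' .
$$

Alignment and Young's inequality give $\|\nabla\ell\|^2\le\|\nabla\psi\|^2/\alpha^2+2\zeta/\alpha$. At $z_S$ this is at most $2\mu\epsilon$. By the PL inequality, $z_S$ has excess risk at most $\epsilon$, and we deploy it from then on.

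By (13), for small $\epsilon$ each of the $S+1$ stages takes at most $C\frac{C_\phi\sigma^2}{Bg^2}\log(S/\delta)$ rounds. Summing over the stages proves the bound. ∎

## Appendix D. Proof of Theorem 4.2

Use the normalization of Appendix B. Let $K=\lfloor T/(2m)\rfloor$, $\eta=\eta(s)$ and $\mathcal P_{T+1}=\mathcal P_T$. For the analysis only, define

$$
s_1=G,\qquad s_{k+1}=\max\{s,\,(1-\eta/32)s_k+3w_k\}.
$$

The function $\eta(\cdot)$ is increasing, so Lemmas B.3 and B.4 apply. They give

$$
\sum_{k\le K:\ s_k=s}\mathbb P\big(h_{f_k}(\vartheta_k)>2s\big)\le2^{1-J}K\le\delta K. \tag{14}
$$

Call block $k$ *calm* if $s_k=s_{k+1}=s$. In a calm block, $3w_k\le\eta s/32$. If also $h_{f_k}(\vartheta_k)\le2s$, then Lemma B.2(d) gives $h_t(\vartheta_k)\le2s+2w_k\le2\gamma/3$ in every round $t$ of the block. By Lemma B.1 and (14), calm blocks contribute at most $\delta T$ expected violations.

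It remains to count the other blocks. Let $I$ be the number of $k\le K$ with $s_{k+1}>s$. For each such $k$,

$$
s_{k+1}\le e^{-\eta/32}s_k(1+4w_k/s).
$$

For every other $k$, we have $s_{k+1}\le s_k$. Multiplying these inequalities and using $s_{K+1}\ge s$ gives

$$
I\le\frac{32}\eta\Big(\log\frac Gs+\sum_{k\le K}\log\Big(1+\frac{16w_k}\gamma\Big)\Big)\le\frac{512K_T}\eta .
$$

The last step uses the subadditivity of $z\mapsto\log(1+z)$.

At most $2I+1$ complete blocks are not calm, and at most one block is incomplete. Since $K_T\ge\log2$, these blocks contain at most $2m(2I+2)\le CmK_T/\eta$ rounds. Counting all of them as violations and applying (13) completes the proof. ∎

## Appendix E. Proof of Theorem 4.4

**Upper bound.** The hypotheses give $K_T\le2\nu$ and $n_0\le n_\star$. Apply Theorem 4.2 with $\delta=q$.

**Lower bound.** Fix an algorithm, and use the losses and the laws $\mathcal P^{\pm1}$ of Appendix A. Set

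$$
M=\lfloor\nu/24\rfloor,\qquad H=\lceil q^{-1/2}\rceil,\qquad n=\Big\lceil\frac{n_\star\log(1/q)}{3456}\Big\rceil .
$$

Since $n_\star\ge n_0\ge1$, we have

$$
MHn\le\frac\nu{24}\cdot2q^{-1/2}\cdot2n_\star\log\frac1q=\frac T6\sqrt q\log\frac1q\le T .
$$

Divide the first $MHn$ rounds into $M$ segments, each made of $H$ windows of $n$ rounds. The law will be $\mathcal P^{-1}$, except on at most one window per segment, where it is $\mathcal P^1$. Each switch moves the inputs by $2\lambda\Delta/L_{\nabla\psi}\le12\gamma/L_{\nabla\psi}$ in $W_1$. The total variation budget used is therefore at most $24M\gamma/L_{\nabla\psi}\le V$.

Generate the samples as in Appendix A, but force a fresh draw after every window boundary. This gives the required marginals and preserves $\phi(i)\le\varrho^i$.

We fix the segments in order, so that each causes at least $n/8$ expected violations. Later choices do not affect earlier rounds. Given the earlier segments, let $\mathbb P_0$ be the law of the experiment in which the current segment uses only $\mathcal P^{-1}$. If this causes at least $n/8$ expected violations in the segment, keep it.

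Otherwise, by (4), some window satisfies $\mathbb P_0(\theta_U\ge0)<1/(8H)$, where $U$ is an independent uniform round of that window. Put $\mathcal P^1$ on this window, and call the resulting law $\mathbb P_1$.

The two experiments agree before the window. The samples in the window are independent of earlier ones, and $\theta_U$ depends on at most $n-1$ of its batches. By (5), the divergence of the law of $\theta_U$ under $\mathbb P_1$ from its law under $\mathbb P_0$ is at most $\frac3{16}+\frac14\log(1/q)$. Data processing gives $\mathbb P_1(A)\log(1/\mathbb P_0(A))\le\mathrm{KL}+\log2$ for any event $A$ determined by $\theta_U$. Hence

$$
\mathbb P_1(\theta_U\ge0)\le\frac{\frac3{16}+\log2+\frac14\log(1/q)}{\log8+\frac12\log(1/q)}\le\frac12 .
$$

By (4), this window causes at least $n/2$ expected violations.

Summing over the segments and using $M\ge\nu/48$, we obtain

$$
\rho\ge\frac{Mn}{8T}\ge\frac{q\log(1/q)}{384\cdot3456}.
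$$

This proves the lower bound. ∎
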